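\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Aols}{\mathcal{A}_{OLS}}
\newcommand{\Aridge}{\mathcal{A}_{Ridge}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{case}{Case}

\title{A Short Regret Analysis of the Online Forgetting Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Cheng studied online linear regression in which each observation
must be deleted after $s$ rounds. Their main theorem bounds the regret of the
least squares algorithm \texttt{FIFD-OLS} at all horizons simultaneously. We
give a self-contained proof of less than a page, based on the fact that the
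standardized prediction errors form a stationary subgaussian sequence. The
printed statement needs corrections of scale, as a one-dimensional example
shows. With these corrections we obtain it with the original constant, and for
contexts in the unit ball of $\Real^d$ we improve it by a factor $\sqrt d$. We
also show that the companion bound for \texttt{FIFD-Adaptive Ridge} is false as
printed, and prove a corrected bound by the same method.
\end{abstract}

\section{Introduction}

Privacy rules often let a company hold a user's record only for a fixed time.
A model trained on a stream of such records loses an old observation whenever
it gains a new one. Following work on deleting data from trained models
\citep{ginart}, Li, Wang and Cheng \citep{lwc} formalized this situation as the
\textit{First In First Delete} (FIFD) scheme. Their main result
\citep[Theorem 1]{lwc} states that least squares with memory $s\ge d$ has, with
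probability at least $1-\delta$ and for every horizon $T>s$, regret at most
\begin{equation}\label{eq:B}
B_T=2\sigma\zeta\sqrt{(d/s)\log(2d/\delta)\,(T-s)\,A_T},
\qquad A_T=d\log(sL^2/d)+(T-s).
\end{equation}
Here $\sigma$ is the noise level, $L$ bounds the contexts, and $\zeta$ measures
the conditioning of the worst window.

The argument in \citep{lwc}, modeled on \citep{abbasi,bastani}, has two parts.
The first builds a confidence ellipsoid for each window by martingale
concentration. The second sums the widths of the ellipsoids, using a rank-two
determinant identity, a telescoping logarithm, a ``forgetting regret term'' and
a determinant--trace inequality. The earlier analysis of sliding-window ridge
regression by Cheung, Simchi-Levi and Zhu \citep{cheung} has the same two parts.
Making such ellipsoids valid in all rounds by a union bound introduces a
$\log T$, which \eqref{eq:B} does not have. Later work on limited retention
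\citep{immorlica} designs different algorithms, and we know of no other proof
of \eqref{eq:B}.

\medskip\noindent\textbf{Our Contribution.}
We remove both parts. The prediction error in one round is a single weighted
sum of noise variables, so no ellipsoid is needed. The window has a fixed
length, so these errors are stationary, and one maximal inequality controls all
their running averages. The tools are classical and are proved below. The
maximal inequality is a form of the maximal ergodic theorem \citep{yosida}, and
the proof we give is Garsia's \citep{garsia}, followed by Jensen's inequality.
Ramdas and Manole \citep{ramdas} give analogous time-uniform bounds for
exchangeable sequences. What we add is the reduction of the FIFD bounds to
these tools.

The bound \eqref{eq:B} cannot be proved exactly as printed (Section
\ref{sec:scale}). The regret must be the quantity estimated in the proofs of
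\citep{lwc}, the factor $A_T$ must not degenerate, and a factor linear in $L$ is
missing for large $L$. Theorem \ref{thm:ols} gives the bound
$\max\{1,L/\sqrt d\}\,B_T$ whenever $A_T\ge1$. This is exactly \eqref{eq:B}, for
all $T>s$, when $d/s\le L^2\le d$, a range that always includes the
normalization $L=1$ of the experiments in \citep{lwc}. Theorem \ref{thm:ridge}
corrects the ridge bound.

\medskip\noindent\textbf{Notation.}
We write $n=T-s$, $\ell=\log(2d/\delta)$ and $u=4\log(\sqrt2/\delta)$, where
$\delta\in(0,1)$. Unless other limits are shown, sums and maxima over $t$ run
over $s<t\le T$, and those over $i$ run over the window $t-s\le i\le t-1$. The
Gram matrix of this window is $\Phi_t=\sum_i x_ix_i^\top$, and
$m_t=\max_i\norm{x_i}_\infty$. A variable $Z$ is \textit{$\sigma$-subgaussian} if
$\E e^{\alpha Z}\le e^{\alpha^2\sigma^2/2}$ for all $\alpha\in\Real$. A sequence
$(W_1,W_2,\ldots)$ is \textit{stationary} if $(W_2,W_3,\ldots)$ has the same law.
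Results of \citep{lwc} are numbered as in its arXiv version.

\section{Statistical Data Deletion Problem}

We use the model of \citep{lwc}. The contexts $x_1,x_2,\ldots\in\Real^d$ are
i.i.d.\ with $\norm{x_t}_2\le L$, and the responses are
\[
y_t=\langle x_t,\theta_\star\rangle+\epsilon_t .
\]
The $\epsilon_t$ are independent draws from one $\sigma$-subgaussian
distribution, independent of the contexts, and $\sigma,L>0$. In round $t>s$ an
algorithm $\mathcal A$ sees $x_t$ and the $s$ most recent pairs $(x_i,y_i)$, and
outputs $\hat y_t$. Its error is
$r_t=\hat y_t-\langle x_t,\theta_\star\rangle$, and its cumulative regret is
\begin{equation}\label{eq:regret}
R_{T,s}(\mathcal A)=\Big(n\sum_t r_t^2\Big)^{1/2}.
\end{equation}

\noindent\textbf{Remark.}
Three versions of the regret occur in \citep{lwc}. Section 2 there defines it as
$\sum_t r_t^2$, the algorithms record the loss $|r_t|$, and the proofs of the
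theorems (Appendices C and E) set it equal to \eqref{eq:regret}. A bound on
\eqref{eq:regret} controls all three, since
\[
\sum_t|r_t|\le R_{T,s}
\qquad\text{and}\qquad
\sum_t r_t^2=R_{T,s}^2/n .
\]

\section{FIFD OLS}

This section recalls the algorithm and proves one lemma, from which the regret
bound follows. Section \ref{sec:scale} explains the corrections to the
statement and is not used in the proof.

\subsection{FIFD-OLS Algorithm}

The algorithm $\Aols$ predicts $\hat y_t=\langle x_t,\hat\theta_t\rangle$ with
$\hat\theta_t=\Phi_t^{-1}\sum_i y_ix_i$. The \textit{adaptive constant} at
horizon $T$ is
\[
\zeta=\max_t\frac{m_t}{\phi_t^2},\qquad \phi_t^2=\lambda_{\min}(\Phi_t/s).
\]
In \citep{lwc}, $\phi_t^2$ is a positive number below this eigenvalue, which
only enlarges $\zeta$. If some $\Phi_t$ with $t\le T$ is singular, we put
$\zeta=\infty$. The bounds at that horizon are then trivial, whichever
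generalized inverse is used.

\subsection{Confidence Bound for FIFD-OLS}

Let $Z$ be $1$-subgaussian and let $g$ be an independent standard normal
variable. Integrating in the two possible orders gives the standard estimate
(see \citep[Chapter 2]{wainwright})
\begin{equation}\label{eq:square}
\E e^{Z^2/4}=\E e^{gZ/\sqrt2}\le\E e^{g^2/4}=\sqrt2 .
\end{equation}

\begin{lem}[Running Averages]\label{lem:max}
Let $W_1,W_2,\ldots\ge0$ be stationary with $\E e^{W_1/4}\le\sqrt2$. With
probability at least $1-\delta$, we have $W_1+\dots+W_n\le un$ for all $n\ge1$.
\end{lem}

\begin{proof}
Fix $N$ and define the integrable, nonnegative variables
\[
M=\max_{0\le n\le N}\sum_{j=1}^n(W_j-u),\qquad
M'=\max_{0\le n\le N}\sum_{j=1}^n(W_{j+1}-u).
\]
On the event $F=\{M>0\}$ the first maximum is attained at some $n\ge1$, so
$M\le W_1-u+M'$. Outside $F$ we have $M=0\le M'$. Thus
$M-M'\le(W_1-u)\mathbf 1_F$, and the left side has mean zero by stationarity.
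If $\Pr(F)>0$, it follows that $\E[W_1\mid F]\ge u$, and Jensen's inequality
gives
\[
\sqrt2/\delta=e^{u/4}\le\E[e^{W_1/4}\mid F]\le\sqrt2/\Pr(F).
\]
Hence $\Pr(F)\le\delta$. As $N\to\infty$, the events $F$ increase to the event
that the conclusion fails.
\end{proof}

\subsection{FIFD OLS Regret}

\begin{thm}[Regret of FIFD-OLS]\label{thm:ols}
Let $s\ge d$. With probability at least $1-\delta$, for all $T>s$,
\begin{equation}\label{eq:ols}
R_{T,s}(\Aols)\le 2\sigma L\zeta\,(T-s)\sqrt{\log(\sqrt2/\delta)/s}.
\end{equation}
On the same event, for all $T>s$ with $A_T\ge1$,
\begin{equation}\label{eq:olsB}
R_{T,s}(\Aols)\le\max\{1,L/\sqrt d\}\,B_T .
\end{equation}
\end{thm}

\begin{proof}
When $\Phi_t$ is invertible, put $h_t=x_t^\top\Phi_t^{-1}x_t$. Substituting the
model into $\hat\theta_t$ gives
\[
r_t=\sum_i(x_t^\top\Phi_t^{-1}x_i)\,\epsilon_i,
\qquad\text{where}\qquad
\sum_i(x_t^\top\Phi_t^{-1}x_i)^2=h_t .
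\]
Let $Z_t=r_t/(\sigma\sqrt{h_t})$, with $Z_t=0$ if $x_t=0$ or $\Phi_t$ is
singular. By independence of the noise, $Z_t$ is $1$-subgaussian given the
contexts, and hence unconditionally. It is also a fixed function of
$(x_j,\epsilon_j)_{j=t-s}^{t}$, so $(Z_t)_{t>s}$ is stationary. By
\eqref{eq:square} and Lemma \ref{lem:max}, with probability at least $1-\delta$
we have $\sum_tZ_t^2\le un$ for all $T>s$.

Next, $\phi_t^2\le(\Phi_t/s)_{11}\le m_t^2$. For $t\le T$ and $\zeta<\infty$ this
gives
\[
h_t\le\frac{L^2}{s\phi_t^2}\le\frac{L^2m_t^2}{s\phi_t^4}\le\frac{L^2\zeta^2}{s}.
\]
Therefore $R_{T,s}^2=n\sigma^2\sum_th_tZ_t^2\le\sigma^2L^2\zeta^2un^2/s$, which
is \eqref{eq:ols}.

For \eqref{eq:olsB}, put $v=L^2/d$. As $u\le4\ell$, it suffices to check that
$vn\le\max\{1,v\}A_T$. If $sv\ge1$, then $n\le A_T$ and this is clear. If $sv<1$,
then $d\le s$, $\log z\le z-1$ and $A_T\ge1$ give
\[
vn=vA_T+dv\log\frac1{sv}\le vA_T+1-sv\le vA_T+(1-v)A_T=A_T.\qedhere
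\]
\end{proof}

\noindent\textbf{Remarks.}
For $L=1$, the right side of \eqref{eq:ols} is at most $B_T/\sqrt d$. For the
squared loss, \eqref{eq:ols} reads
\[
\sum_tr_t^2\le4\sigma^2L^2\zeta^2\log(\sqrt2/\delta)\,(T-s)/s .
\]
Identical distributions are used only to handle all horizons at once. For one
fixed $T$, even Lemma \ref{lem:max} can be dropped. Convexity and
\eqref{eq:square} give $\E\exp(\sum_tZ_t^2/(4n))\le\sqrt2$, and Markov's
inequality yields the same bounds. This version allows any bounded contexts
independent of the noise, and independent $\sigma$-subgaussian $\epsilon_t$ with
different laws.

\subsection{Scale of the Bound}\label{sec:scale}

One example accounts for all three corrections. Take $d=s=1$, $x_t\equiv L$,
and $\epsilon_t=\pm\sigma$ with equal probabilities. Then $r_t=\epsilon_{t-1}$
and $\zeta=1/L$, so on every sample path
\[
R_{T,s}=\sum_t|r_t|=n\sigma,\qquad \sum_tr_t^2=n\sigma^2,\qquad
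B_T=\frac{2\sigma}{L}\sqrt{\ell\,n\,(n+2\log L)} .
\]
\begin{itemize}
\item If $L=1$ and $\sigma>2\sqrt\ell$, then $\sum_tr_t^2>B_T$. So \eqref{eq:B}
is not a bound on the squared loss.
\item If $L^2=1/e$ and $n=1$, then $A_T=B_T=0<R_{T,s}$. So a condition on $A_T$
is needed.
\item As $n\to\infty$, $R_{T,s}/B_T\to L/(2\sqrt\ell)$. So a factor linear in $L$
is needed for large $L$.
\end{itemize}
These violations are strict, so they persist if $\phi_t^2$ is taken slightly
below the smallest eigenvalue.

\medskip\noindent\textbf{Remark.}
It matters that Lemma \ref{lem:max} bounds averages. With Gaussian noise in the
same example, $\sup_{t>1}|r_t|=\infty$ almost surely. Hence no ellipsoid of fixed
radius holds in all rounds, contrary to \citep[Lemma 1]{lwc}.

\section{FIFD-Adaptive Ridge}

We now apply Lemma \ref{lem:max} to the ridge algorithm. Its penalty may depend
on the responses, so we standardize a noise vector that does not involve the
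penalty.

\subsection{FIFD-Adaptive Ridge Algorithm}

Let $\theta_\star\ne0$ have $k$ nonzero coordinates, of which $p$ are positive.
The algorithm $\Aridge$ predicts with
$\hat\theta_{\lambda,t}=\Phi_{\lambda,t}^{-1}\sum_iy_ix_i$, where
$\Phi_{\lambda,t}=\Phi_t+\lambda_tI$. We allow any data-dependent penalty that
obeys the rule of \citep[Lemma 3]{lwc},
\begin{equation}\label{eq:rule}
0\le\lambda_t\le\sigma m_t\sqrt{2s\ell}\,/\norm{\theta_\star}_\infty .
\end{equation}
Put $\phi_{\lambda,t}^2=\lambda_{\min}(\Phi_{\lambda,t}/s)$ and
$\zeta_\lambda=\max_tm_t/\phi_{\lambda,t}^2$, with $\zeta_\lambda=\infty$ if one
of these matrices is singular. We no longer require $s\ge d$.

\subsection{Confidence Bound for FIFD-Adaptive Ridge}

\begin{lem}[Noise Vectors]\label{lem:score}
Let $S_t=\sum_i\epsilon_ix_i$ and $W_t=\norm{S_t}_2^2/(\sigma^2sd\,m_t^2)$, with
$W_t=0$ if $m_t=0$. With probability at least $1-\delta$, we have
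$\sum_tW_t\le un$ for all $T>s$.
\end{lem}

\begin{proof}
Given the contexts, and if $m_t>0$, each coordinate of $S_t/(\sigma m_t\sqrt s)$
is $1$-subgaussian, and $W_t$ is the average of their squares. Convexity and
\eqref{eq:square} give $\E e^{W_t/4}\le\sqrt2$. The sequence $(W_t)_{t>s}$ is
stationary, so Lemma \ref{lem:max} applies.
\end{proof}

\subsection{FIFD Adaptive Ridge Regret}

For $p\ge1$, let $\kappa=\log(6p/\delta)/\sqrt\ell$, and let $\nu$ be the ratio
of $\norm{\theta_\star}_\infty$ to the smallest positive coordinate of
$\theta_\star$. Assumption 1 of \citep{lwc} is the inequality
\begin{equation}\label{eq:assumption}
\frac1\nu\le\frac{\sqrt{C_3+s^2\ell\log(12p/\delta)}-\sqrt{C_3}}{s\ell},
\qquad C_3=\ell\log(6d/\delta).
\end{equation}
Under it, \citep[Theorem 2]{lwc} states the regret bound
\begin{equation}\label{eq:ridgeprinted}
\sigma\kappa\nu\zeta_\lambda\sqrt{(d/s)\,n\,(\eta_{\rm Ridge}+n)} .
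\end{equation}
For a constant penalty $\lambda$, the term $\eta_{\rm Ridge}$ equals
$d\log(sL^2/d+\lambda)$; we will not need its general form. Appendix
\ref{app:examples} shows that \eqref{eq:ridgeprinted} is false, even for $L=1$
and even up to an absolute constant. The following holds instead.

\begin{thm}[Regret of FIFD-Adaptive Ridge]\label{thm:ridge}
Under \eqref{eq:rule}, with probability at least $1-\delta$, for all $T>s$,
\begin{equation}\label{eq:ridge}
R_{T,s}(\Aridge)\le\sigma L\zeta_\lambda(T-s)\sqrt{d/s}\,
\Big(2\sqrt{\log(\sqrt2/\delta)}+\sqrt{(2k/d)\log(2d/\delta)}\Big).
\end{equation}
If also $k\le3p$ and \eqref{eq:assumption} holds, the right side is at most
$4L\sigma\kappa\nu\zeta_\lambda(T-s)\sqrt{d/s}$.
\end{thm}

\begin{proof}
We may assume $\zeta_\lambda<\infty$. We have
$\hat\theta_{\lambda,t}-\theta_\star=\Phi_{\lambda,t}^{-1}(S_t-\lambda_t\theta_\star)$
and $\norm{\theta_\star}_2\le\sqrt k\norm{\theta_\star}_\infty$. By
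\eqref{eq:rule},
\[
|r_t|\le\frac{L(\norm{S_t}_2+\lambda_t\norm{\theta_\star}_2)}{s\phi_{\lambda,t}^2}
\le\sigma L\zeta_\lambda\sqrt{d/s}\,\big(\sqrt{W_t}+\sqrt{2k\ell/d}\big).
\]
The triangle inequality in $\Real^n$ and Lemma \ref{lem:score} give
\eqref{eq:ridge}. The last assertion is a comparison of constants, carried out
in Appendix \ref{app:constants}.
\end{proof}

\noindent\textbf{Remarks.}
Thus \eqref{eq:ridgeprinted} holds up to a factor $4L$ when
$\eta_{\rm Ridge}\ge0$ and at least a third of the nonzero coordinates are
positive. The bound \eqref{eq:ridge} needs no condition on the signs. Algorithm 2
of \citep{lwc} uses the penalty $\hat\sigma_tm_t\sqrt{2s\ell}$ with an estimate
$\hat\sigma_t$, which need not obey \eqref{eq:rule}. The same proof covers it,
with the second summand in \eqref{eq:ridge} multiplied by
$\norm{\theta_\star}_\infty\max_t\hat\sigma_t/\sigma$.

\section{Discussion and Conclusion}

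Under a constant memory limit, the learner faces the same statistical problem
in every round. Its regret can therefore be bounded from the law of a single
prediction error, without following the Gram matrix from one deletion to the
next. This gives the \texttt{FIFD-OLS} bound at all horizons and a corrected
bound for \texttt{FIFD-Adaptive Ridge}. Lemma \ref{lem:max} applies equally to
any fixed function of a window of i.i.d.\ data that has the required exponential
moment. Our argument does not cover contexts chosen in response to past
observations, which lie outside the model of \citep{lwc}.

\clearpage
\appendix
\begin{center}
\Large Supplement to ``A Short Regret Analysis of the Online Forgetting Process''
\end{center}

Both appendices concern the ridge algorithm only.

\section{FIFD-Adaptive Ridge Constants}\label{app:constants}

We show that $k\le3p$ and \eqref{eq:assumption} imply
$\sqrt u+\sqrt{2k\ell/d}\le4\kappa\nu$. Put $a=\log(6p/\delta)$, so that
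$a>2\log2>1$. By subadditivity of the square root, \eqref{eq:assumption} gives
$\nu^{-2}\le(a+\log2)/\ell$. Hence
\[
\kappa^2\nu^2\ge\frac{a^2}{a+\log2}\ge\max\Big\{a-\log2,\ \frac{2a}3\Big\}.
\]
Since $u/4\le\log(3p/\delta)=a-\log2$, we get $\sqrt u\le2\kappa\nu$. Since
$k\le3p$ and $k\le d$,
\[
\ell=\log(2k/\delta)+\log(d/k)\le a+(d/k-1)\le ad/k .
\]
So $2k\ell/d\le2a\le3\kappa^2\nu^2$, and the claim follows from $2+\sqrt3<4$.

\section{FIFD-Adaptive Ridge Examples}\label{app:examples}

In both cases below, $L=1$, the noise is $N(0,\sigma^2)$, the context is
constant, and $\lambda_t$ equals the upper limit in \eqref{eq:rule}. The penalty
is then a constant $\lambda$. As $T\to\infty$, the bound \eqref{eq:ridgeprinted}
divided by $n$ tends to
\[
b=\sigma\kappa\nu\zeta_\lambda\sqrt{d/s}.
\]
Each error has the form $r_t=\mu+c\sum_i\epsilon_i$ with constants $\mu$ and $c$.
By the strong law of large numbers, almost surely
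\[
\liminf_{T\to\infty}\frac{R_{T,s}}n\ge
\liminf_{T\to\infty}\frac1n\sum_t|r_t|\ge|\mu| .
\]
Thus, if $|\mu|>b$, the probability that \eqref{eq:ridgeprinted} holds at horizon
$T$ tends to zero.

\begin{case}[The leading constant]
Take $d=1$, $x_t\equiv1$, $\theta_\star=1$ and $\delta=0.05$, so $k=p=\nu=1$. As
$s\to\infty$, the right side of \eqref{eq:assumption} tends to
$\sqrt{\log240/\log40}>1$, so the assumption holds for large $s$. Here
$\zeta_\lambda=s/(s+\lambda)$ and
$|\mu|=\lambda/(s+\lambda)=\sigma\zeta_\lambda\sqrt{2\ell/s}$. Therefore
\[
\frac{|\mu|}b=\frac{\sqrt2\log40}{\log120}>1.08 .
\]
A larger constant is needed even when all coordinates are positive.
\end{case}

\begin{case}[Few positive coordinates]
Fix $\delta$, let $s=d$ be large, and take
\[
x_t\equiv x=\frac{(0,1,\ldots,1)^\top}{\sqrt{d-1}},\qquad
\theta_\star=(\ell^{-1/2},-1,\ldots,-1)^\top,\qquad
\sigma=\sqrt{\frac{d(d-1)}{2\ell}} .
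\]
Then $p=1$, $\nu=\sqrt\ell$ and $\kappa\nu=\log(6/\delta)$. The right side of
\eqref{eq:assumption}, multiplied by $\sqrt\ell$, is at least
$\sqrt{\log(12/\delta)}-\sqrt{\log(6d/\delta)}/d$. This exceeds $1$ for large
$d$, so the assumption holds.

The choice of $\sigma$ gives $\lambda=s$ and $\Phi_{\lambda,t}=s(I+xx^\top)$.
Hence $\zeta_\lambda=(d-1)^{-1/2}$ and $\hat y_t=\sum_iy_i/(2s)$. It follows that
\[
\mu=\frac{\sqrt{d-1}}2,\qquad b=\log(6/\delta)\sqrt{\frac d{2\ell}} .
\]
The ratio $\mu/b$ grows like $\sqrt{\log d}$, so no absolute constant repairs
\eqref{eq:ridgeprinted} under \eqref{eq:assumption} alone. Since $\mu>1$ for
large $d$ and $\sum_tr_t^2/n=(R_{T,s}/n)^2$, the bound fails for the squared loss
as well.
\end{case}

\end{document}
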